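# Truncated total least squares without a singular value gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing error bounds for the truncated total least squares (TTLS) solution, randomized or not, require a singular value gap at the truncation point. We show that no gap is needed outside a small set of thresholds, and we determine how large that set can be. We then find how many equations of $Ax\approx b$ must be inspected to compute the solution. Suppose that $\|[A,b]\|_F^2\le\rho\sigma^2$ and that the threshold is uniform in $[\sigma,(1+\gamma)\sigma]$. For chordal error $\epsilon$ and failure probability $\beta$, the worst-case number is
$$\Theta\!\left(\frac{\rho\,\min\{\rho,\epsilon^{-2}\}}{\beta^2\gamma^2\epsilon^2}\right).$$
The quantum-inspired algorithm of Zuo, Wei and Xiang attains this number once its cutoff is randomized. An algorithm that chooses its own threshold saves at most a logarithmic factor at constant failure probability. We also prove a gap-free perturbation inequality whose best constant is the Wilbraham–Gibbs constant.

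**Keywords:** truncated total least squares, singular value gap, sample model, quantum-inspired algorithm, lower bound

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The total least squares (TLS) problem of Golub and Van Loan [14] is
$$\min_{x,E,f}\ \|[E,f]\|_F\quad\text{subject to}\quad (A+E)x=b+f .$$
Let $C=[A,b]$ have singular values $\sigma_1\ge\dots\ge\sigma_{n+1}\ge0$ and right singular vectors $v_1,\dots,v_{n+1}$. For an ill-posed problem one fixes a threshold $\theta>0$ and keeps the $d$ singular values that exceed it [11]. The TTLS solution is
$$x_\theta=(V_{11}^T)^\dagger v_{21}^T,\qquad [v_1,\dots,v_d]=\begin{bmatrix}V_{11}\\ v_{21}\end{bmatrix},\qquad V_{11}\in\mathbb R^{n\times d}.\tag{1}$$

The sensitivity of (1) is studied by Wei [20] and by Meng, Diao and Bai [15], and a randomized algorithm is given by Xie, Xiang and Wei [21]. These analyses assume that the retained singular values are separated from the discarded ones. In [22], Zuo, Wei and Xiang approximate (1) by the row and column sampling of Frieze, Kannan and Vempala [12]. Their error theorem for this algorithm, called QiTTLS, needs a lower bound on every leading gap $\sigma_j^2-\sigma_{j+1}^2$. Its bound on the relative error is also never smaller than 4, so it does not establish convergence.

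Elsewhere the gap is avoided by changing the target. Drineas and Ipsen [9] bound the residual of a low-rank approximation, and Diao, Song, Woodruff and Yang [8] approximate the TLS cost. Neither quantity controls $x_\theta$. Algorithms for principal component projection [1, 13] and dequantized singular value transformation [2, 6, 18] use a soft cutoff, which may treat singular values near $\theta$ differently from (1). See [5] for further sampling algorithms and [3] for lower bounds in dequantized linear algebra.

We keep the target (1) and ask: *how many equations are needed to compute the TTLS solution when nothing is assumed about the gaps?*

Some thresholds must be given up, since $x_\theta$ can jump when a singular value crosses $\theta$. We therefore draw $\theta$ from a window $[\sigma,(1+\gamma)\sigma]$. Assume $\|C\|_F^2\le\rho\sigma^2$, let $\epsilon$ be the error in the chordal metric of Section 2, and put
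$$\nu=\min\{\rho,\epsilon^{-2}\}.$$
Two routine reductions lead back to known methods. A random threshold is typically at distance of order $\gamma\sigma/\rho$ or more from the spectrum. Alternatively, a soft cutoff of width of order $\gamma\epsilon^2\sigma$ is typically within $\epsilon$ of the hard one. Combined with the usual perturbation bounds, these call for about $\rho\nu^2/(\gamma\epsilon)^2$ sampled rows.

We prove that the correct order is $\rho\nu/(\gamma\epsilon)^2$, with no logarithmic factor. The results are as follows.

- Theorem 1 bounds the measure of the set of thresholds at which noise or sampling moves $x_\theta$ by more than $\epsilon$. The bound does not involve the positions of the singular values.
- Theorem 2 gives an integrated perturbation bound with the best possible constant.
- Theorem 3 shows that QiTTLS with a random cutoff achieves the stated number of rows.
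- Theorem 4 shows that no algorithm in the sample model does better, even for matrices with entries $\pm1$.

Several ingredients have a history. Integrating a difference of spectral projectors over the threshold appears in Farforovskaya [10], for quadratic forms, and in Connes [7], for the Hilbert–Schmidt norm. Ta-Shma [17] uses random shifts to make eigenvalue rounding consistent. Studying functions of an operator through its wave equation is standard in spectral geometry [4]. The lower bound uses Assouad's device of many independent hidden signs.

Section 2 describes the sample model and the error measure, and Section 3 states the algorithm. Section 4 contains the error estimates and the lower bound. Section 5 gives two extremal examples, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $e$ is the last coordinate vector of $\mathbb R^{n+1}$. For a matrix $M$ we write $|M|=(M^TM)^{1/2}$, and $P_\theta(M)$ is the orthogonal projector onto the right singular vectors with singular value greater than $\theta$. We put $P^\perp=I-P$ and denote Lebesgue measure by $\operatorname{meas}$.

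## 2. Sample model and error measure

We use the data structure of [18, 22], in which binary trees store the partial sums of squares along rows and columns. In $O(\log mn)$ time one can read an entry or a stored sum, draw a row with probability proportional to its squared norm, or draw an entry of a given row or column with probability proportional to its square. An algorithm *inspects* a row if it reads at least one of its entries, or the sign of one.

A *row sample of size $p$* of a nonzero matrix $M$ is $\Omega M$, where the $p$ rows of $\Omega$ are independent. Each equals the $i$th coordinate vector divided by $\sqrt{p\pi_i}$ with probability $\pi_i=\|M_{i,:}\|^2/\|M\|_F^2$.

**Lemma 1** ([12]). *We have $\|\Omega M\|_F=\|M\|_F$, and for every fixed vector $z$,*
$$\mathbb E\|M^T\Omega^T\Omega z-M^Tz\|^2\le\|M\|_F^2\|z\|^2/p .$$

*Proof.* Every row of $\Omega M$ has squared norm $\|M\|_F^2/p$. The vector $M^T\Omega^T\Omega z$ is the average of $p$ independent copies of $M_{i,:}^Tz_i/\pi_i$. This random vector has mean $M^Tz$ and second moment at most $\|M\|_F^2\|z\|^2$. ∎

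Formula (1) can be applied to any matrix with $n+1$ rows in place of $[v_1,\dots,v_d]$. If its range contains $e$, the system $V_{11}^Tx=v_{21}^T$ is inconsistent. This is the nongeneric case, and we then set $x=\infty$. Errors are measured in the chordal metric of $\mathbb R^n\cup\{\infty\}$,
$$\chi(x,x')=\frac{\|x-x'\|}{\sqrt{1+\|x\|^2}\sqrt{1+\|x'\|^2}},\qquad \chi(x,\infty)=\frac1{\sqrt{1+\|x\|^2}} .$$
Define $q(x)=(-x^T,1)^T/(1+\|x\|^2)$ and $q(\infty)=0$.

**Lemma 2.** *Let $x$ be obtained by (1) from a matrix whose range has orthogonal projector $P$. Then $q(x)=P^\perp e$. Moreover, $\chi(x,x')=\|q(x)-q(x')\|$ for all $x,x'$.*

*Proof.* If $P^\perp e=0$, the first claim is our convention. Otherwise $w=(-x^T,1)^T$ is the shortest vector in $\ker P$ with $e^Tw=1$. Hence $w=P^\perp e/\|P^\perp e\|^2$, and $q(x)=w/\|w\|^2=P^\perp e$. The second claim follows from the identity
$$\left\|\frac{w}{\|w\|^2}-\frac{w'}{\|w'\|^2}\right\|=\frac{\|w-w'\|}{\|w\|\,\|w'\|}.\qquad∎$$

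Thus two solutions with projectors $P,P'$ satisfy
$$\chi(x,x')=\|(P-P')e\|.\tag{2}$$
To return to the Euclidean norm, put $\tau=(1+\|x\|^2)^{-1/2}$, which is the quantity $\tau_d$ of [22]. If $\chi(x,x')\le\epsilon<\tau$, then $\|q(x')\|\ge\tau-\epsilon$, so $\|x-x'\|\le\epsilon/(\tau(\tau-\epsilon))$.

## 3. Quantum-inspired algorithm

**Algorithm 1** (QiTTLS with a random threshold).

*Input:* $C=[A,b]$ in the sample model, $\sigma>0$, $\gamma\in(0,1]$, and integers $p,p'$.

1. Draw $\theta$ uniformly from $[\sigma,(1+\gamma)\sigma]$.
2. Let $S$ be a row sample of $C$ of size $p$.
3. Let $W^T$ be a row sample of $S^T$ of size $p'$.
4. Compute the singular values of $W$ that exceed $\theta$. Put them in a diagonal matrix $\bar\Sigma$, and put their left singular vectors in $\bar U$.
5. Set $\hat V=S^T\bar U\bar\Sigma^{-1}$, and obtain $x_{\rm Qi}$ by applying (1) to $\hat V$.

*Output:* $\theta$ and $x_{\rm Qi}$.

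**Remark 1.** Steps 2–5 are those of [22]. The differences are that the random threshold alone determines the truncation level, and that $p'$ may differ from $p$. All rows of $S$ have the same norm, so a column in step 3 is drawn by choosing a row of $S$ uniformly and sampling an entry from it. At most $p$ rows of $C$ are inspected.

Our analysis uses one property of sampling. Let $M$ be fixed, and let $\hat M$ be a possibly random matrix with the same number of columns. We say that $\hat M$ is *$\delta$-close* to $M$ if
$$\mathbb E\big\|\big(\cos(s|\hat M|)-\cos(s|M|)\big)y\big\|^2\le\delta^2s^2\|y\|^2\tag{3}$$
for all real $s$ and all fixed real $y$. By separating real and imaginary parts, (3) then holds for complex $y$ too.

**Lemma 3.** *For fixed $E$, the matrix $M+E$ is $\|E\|$-close to $M$. A row sample of size $p$ is $(\|M\|_F/\sqrt p)$-close to $M$.*

*Proof.* We may take $s\ge0$. The matrix
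$$J_M=\begin{bmatrix}0&-M^T\\ M&0\end{bmatrix}$$
is skew-symmetric, so $\exp(sJ_M)$ is orthogonal. Write $\exp(sJ_M)(y,0)=(y(s),z(s))$. Then $y(s)=\cos(s|M|)y$ and $\|z(s)\|\le\|y\|$.

For any smooth curve $w$ with $w(0)=(y,0)$, variation of constants gives
$$\|w(s)-\exp(sJ_{\hat M})w(0)\|\le\int_0^s\|w'(u)-J_{\hat M}w(u)\|\,du.\tag{4}$$
If the first component of $w$ is $y(s)$, the left side is at least the norm in (3).

For $\hat M=M+E$, take $w=(y(\cdot),z(\cdot))$. The integrand is $\|J_Ew(u)\|\le\|E\|\|y\|$.

For $\hat M=\Omega M$, take $w=(y(\cdot),\Omega z(\cdot))$. Then
$$w'-J_{\hat M}w=(M^T\Omega^T\Omega z-M^Tz,\ 0).$$
The vector $z(u)$ is not random. Lemma 1 and Minkowski's integral inequality, applied to (4), give (3). ∎

## 4. Algorithm analysis

### 4.1. Error estimates

In Lemmas 4–6, $\hat M$ is $\delta$-close to $M$ with $\delta>0$, and $(\sigma_j,v_j)$ are orthonormal eigenpairs of $|M|$. We abbreviate $P_\theta=P_\theta(M)$, $\hat P_\theta=P_\theta(\hat M)$ and
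$$\Delta(s)=\cos(s|M|)-\cos(s|\hat M|).$$

**Lemma 4.** *For every fixed $y$,*
$$\mathbb E\int_0^\infty\|(P_\theta-\hat P_\theta)y\|^2d\theta\le\frac8\pi\,\delta\|y\|^2 .$$

*Proof.* Since $\int_0^x\sin(s\theta)\,d\theta=(1-\cos sx)/s$, we have
$$\int_0^\infty(P_\theta-\hat P_\theta)y\,\sin(s\theta)\,d\theta=-\Delta(s)y/s .$$
Plancherel's theorem for the sine transform, (3) and $\|\Delta(s)\|\le2$ bound the expectation by
$$\frac2\pi\|y\|^2\int_0^\infty\min\{\delta^2,4/s^2\}\,ds=\frac8\pi\,\delta\|y\|^2.\qquad∎$$

The estimate becomes quadratic in $\delta$ when a neighbourhood of each singular value is removed. The neighbourhoods may have different sizes.

**Lemma 5.** *Let $y=\sum_{j\in\mathcal J}\alpha_jv_j$, let $r_j>0$, and put*
$$\Gamma=\{\theta>0:\ \theta>r_j\text{ and }|\theta-\sigma_j|>r_j\text{ for all }j\in\mathcal J\}.$$
*Then*
$$\mathbb E\int_\Gamma\|(P_\theta-\hat P_\theta)y\|^2d\theta\le8\delta^2\sum_{j\in\mathcal J}\frac{\alpha_j^2}{r_j}.$$

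*Proof.* Let $\phi_j^+$ and $\phi_j^-$ be the uniform probability densities on $[0,r_j]$ and $[-r_j,0]$, and let $f_j^\pm$ be their distribution functions. For $\theta\in\mathbb R$ define
$$F_{j,\theta}^\pm(x)=f_j^\pm(x-\theta)+f_j^\pm(-x-\theta),$$
$$D^\pm(\theta)=\sum_{j\in\mathcal J}\alpha_j\big[F^\pm_{j,\theta}(|M|)-F^\pm_{j,\theta}(|\hat M|)\big]v_j .$$

Let $\theta\in\Gamma$. For $x\ge0$ the term $f_j^\pm(-x-\theta)$ vanishes. Consequently:

- $F_{j,\theta}^\pm(\sigma_j)$ equals 1 if $\sigma_j>\theta$, and 0 otherwise;
- $F_{j,\theta}^+=0$ on $[0,\theta]$;
- $F_{j,\theta}^-=1$ on $(\theta,\infty)$.

These facts give
$$\hat P_\theta^\perp D^+(\theta)=\hat P_\theta^\perp P_\theta y,\qquad \hat P_\theta D^-(\theta)=-\hat P_\theta P_\theta^\perp y .$$
The two vectors are orthogonal and add up to $(P_\theta-\hat P_\theta)y$. Hence
$$\|(P_\theta-\hat P_\theta)y\|^2\le\|D^+(\theta)\|^2+\|D^-(\theta)\|^2\qquad(\theta\in\Gamma).\tag{5}$$

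We integrate the right side over all of $\mathbb R$. Fix a sign and omit it, and put $\psi_j(s)=\int\exp(-\mathrm isu)\phi_j(u)\,du$. The function $\theta\mapsto F_{j,\theta}(x)-F_{j,\theta}(0)$ is Lipschitz and has compact support. Integration by parts gives
$$\int_{\mathbb R}\exp(\mathrm is\theta)\big(F_{j,\theta}(x)-F_{j,\theta}(0)\big)d\theta=\frac{2\psi_j(s)}{\mathrm is}(\cos sx-1).$$
Apply this to $|M|$ and $|\hat M|$ and subtract. The Fourier transform of $D$ is
$$\frac2{\mathrm is}\Delta(s)y_s,\qquad y_s=\sum_j\alpha_j\psi_j(s)v_j .$$
The vector $y_s$ is not random. Using (3) between two applications of Plancherel's theorem,
$$\mathbb E\int_{\mathbb R}\|D(\theta)\|^2d\theta\le\frac{4\delta^2}{2\pi}\sum_j\alpha_j^2\int_{\mathbb R}|\psi_j(s)|^2ds=4\delta^2\sum_j\frac{\alpha_j^2}{r_j}.$$
Adding the two signs in (5) finishes the proof. ∎

**Lemma 6.** *Suppose that $\|M\|_F^2\le\rho\sigma^2$ with $\rho\ge1$, and let $y$ be fixed with $\|y\|\le1$. Then*
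$$\mathbb E\operatorname{meas}\{\theta\in[\sigma,2\sigma]:\|(P_\theta-\hat P_\theta)y\|>\epsilon\}\le\frac{16\delta}{\epsilon}\min\{\sqrt\rho,\epsilon^{-1}\}.$$

*Proof.* Lemma 4 and Markov's inequality give the bound $8\delta/(\pi\epsilon^2)$.

For the other bound put $r=\delta/(\epsilon\sqrt\rho)$. We must show that the expected measure is at most $16\rho r$, which is trivial if $r>\sigma/2$. Otherwise apply Lemma 5 with all $r_j=r$. Only singular values that are at least $\sigma/2$ can be within $r$ of $[\sigma,2\sigma]$, and there are at most $4\rho$ of them. So $[\sigma,2\sigma]\setminus\Gamma$ has measure at most $8\rho r$. By Markov's inequality, $\Gamma$ contributes at most $8\delta^2/(r\epsilon^2)=8\rho r$. ∎

**Theorem 1.** *Let $\hat C=C+E$ and $\delta=\|E\|$, or let $\hat C$ be a row sample of size $p$ and $\delta=\|C\|_F/\sqrt p$. Let $x_\theta,\hat x_\theta$ be the TTLS solutions of $C,\hat C$, and put $\alpha_j=v_j^Te$. Then*
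$$\mathbb E\int_0^\infty\chi(x_\theta,\hat x_\theta)^2d\theta\le\frac8\pi\,\delta,\tag{6}$$
*and for every $\epsilon>0$,*
$$\mathbb E\operatorname{meas}\{\theta>0:\chi(x_\theta,\hat x_\theta)>\epsilon\}\le20\,\delta\sum_{j=1}^{n+1}\min\Big\{\frac{|\alpha_j|}{\epsilon},\frac{\alpha_j^2}{\epsilon^2}\Big\}.\tag{7}$$

*Proof.* We may assume $\delta>0$. Inequality (6) follows from (2) and Lemmas 3 and 4.

Write $e=y'+y''$, where $y'$ collects the terms $\alpha_jv_j$ with $|\alpha_j|>\epsilon$. If $\chi(x_\theta,\hat x_\theta)>\epsilon$, then $\|(P_\theta-\hat P_\theta)y\|>\epsilon/2$ for $y=y'$ or for $y=y''$.

By Lemma 4, the thresholds of the second kind have expected measure at most $(32/\pi)\delta\|y''\|^2/\epsilon^2$. For the first kind use Lemma 5 with $r_j=3\delta|\alpha_j|/\epsilon$. Their expected measure is at most
$$3\sum r_j+\frac{32\delta^2}{\epsilon^2}\sum\frac{\alpha_j^2}{r_j}=\Big(9+\frac{32}3\Big)\delta\sum\frac{|\alpha_j|}\epsilon,$$
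where the sums run over $|\alpha_j|>\epsilon$. Adding the two estimates gives (7). ∎

**Remark 2.** The right side of (7) is at most $20\delta\min\{\epsilon^{-2},\sqrt{n+1}/\epsilon\}$. A gap-dependent bound would exclude a neighbourhood of radius about $\delta/\epsilon$ around every singular value, with total length up to about $n\delta/\epsilon$. Example 1 shows that, for additive perturbations, (7) is sharp up to a constant for every choice of the nonzero $\alpha_j$.

For perturbations of the Gram matrix we can find the best constant.

**Theorem 2.** *For any two matrices $C,\hat C$ with $n+1$ columns,*
$$\int_0^\infty\chi(x_\theta,\hat x_\theta)^2\,d(\theta^2)\le\mathfrak g\,\|C^TC-\hat C^T\hat C\|,\qquad \mathfrak g=\frac2\pi\int_0^\pi\frac{\sin u}u\,du=1.1789\ldots$$
*No smaller constant works for all $n$.*

*Proof.* Let $G,\hat G$ be Hermitian, let $\delta=\|G-\hat G\|$, and let $y$ be a unit vector. Plancherel's theorem gives
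$$\int_{\mathbb R}\big\|\big(\mathbf 1_{(t,\infty)}(G)-\mathbf 1_{(t,\infty)}(\hat G)\big)y\big\|^2dt=\frac1{2\pi}\int_{\mathbb R}\frac{\|(\exp(\mathrm isG)-\exp(\mathrm is\hat G))y\|^2}{s^2}\,ds.\tag{8}$$
The curve $s\mapsto\exp(-\mathrm isG)\exp(\mathrm is\hat G)y$ lies on the unit sphere and has speed at most $\delta$. Its distance from $y$ is therefore at most $2\sin(\frac12\min\{\delta|s|,\pi\})$. So (8) is at most
$$\frac\delta\pi\left(\int_0^\pi\frac{2(1-\cos u)}{u^2}\,du+\frac4\pi\right)=\mathfrak g\,\delta,$$
where the equality is an integration by parts. Take $G=C^TC$, $\hat G=\hat C^T\hat C$ and $y=e$. Optimality is proved in Example 2. ∎

We now turn to the two-stage algorithm, in which $\hat V$ is not orthonormal.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $\rho\ge1$, let $\epsilon,\beta,\gamma\in(0,1]$, and suppose that $0<\|C\|_F^2\le\rho\sigma^2$. If*
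$$p\ge c_0\frac{\rho\nu}{\beta^2\gamma^2\epsilon^2},\qquad p'\ge\max\{p,\ 10\rho\ln(4p/\beta)\},$$
*then with probability at least $1-\beta$, Algorithm 1 satisfies both*
$$\chi(x_{\rm Qi},x_\theta)\le\epsilon\qquad\text{and}\qquad\|\hat V\hat V^Te-P_\theta(C)e\|\le\epsilon.\tag{9}$$

*Proof.* Put $R=SS^T$ and $\tilde R=WW^T$. Let
$$\hat P=P_\theta(S),\qquad Q=P_\theta(S^T),\qquad \tilde Q=P_\theta(W^T)=\bar U\bar U^T,$$
and let $\tilde P$ be the orthogonal projector onto the range of $\hat V$. Recall that $\sigma\le\theta\le2\sigma$.

*Step 1: a coarse spectral bound.* The matrix Bernstein inequality [19, Theorem 1.4] concerns independent centered symmetric $p\times p$ matrices $Y_l$ with $\|Y_l\|\le L$ and $\|\sum\mathbb EY_l^2\|\le v$. It gives
$$\Pr\Big(\Big\|\sum Y_l\Big\|\ge u\Big)\le2p\exp\Big(-\frac{u^2/2}{v+Lu/3}\Big).$$
Condition on $S$ and put $N=(R+\sigma^2I)^{-1/2}$. Then $N\tilde RN$ is a sum of $p'$ independent positive semidefinite matrices of norm at most $\rho/p'$, and its mean is $NRN\preceq I$. After centering we may take $L=v=\rho/p'$ and $u=1/2$. With probability at least $1-\beta/2$,
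$$-\tfrac12(R+\sigma^2I)\preceq\tilde R-R\preceq\tfrac12(R+\sigma^2I).\tag{10}$$
We have $\tilde R\succeq\theta^2I$ on the range of $\tilde Q$ and $\tilde R\preceq\theta^2I$ on its kernel. Hence (10) implies
$$\|S^Tz\|\ge\frac{\theta}{\sqrt3}\|z\|\ \text{ if }\tilde Qz=z,\qquad\|S^T\tilde Q^\perp\|\le\sqrt3\,\theta,\qquad\|\hat V\|\le\sqrt3.\tag{11}$$

*Step 2: reduction to vectors that do not depend on $\theta$.* Let $S=\sum\hat\sigma_j\hat u_j\hat v_j^T$ be an SVD, and define
$$w_1=\sum_{\hat\sigma_j>\sigma}\frac\sigma{\hat\sigma_j}(\hat v_j^Te)\hat u_j,\qquad w_2=\sum_{\hat\sigma_j\le2\sigma}\frac{\hat\sigma_j}{2\sigma}(\hat v_j^Te)\hat u_j .$$
These vectors depend only on $S$ and have norm at most 1. With $y=Qw_1/\sigma$ we have
$$\hat Pe=S^Ty,\qquad S\hat P^\perp e=2\sigma Q^\perp w_2 .$$
Introduce the four errors
$$\epsilon_0=\|(P_\theta(C)-\hat P)e\|,\qquad \epsilon_l=\|(Q-\tilde Q)w_l\|\ \ (l=1,2),\qquad\epsilon_3=\|(R-\tilde R)y\|/\sigma .$$

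Assume (10). The vector $S^T\tilde Qy$ lies in the range of $\hat V$, so (11) gives
$$\|\tilde P^\perp\hat Pe\|\le\|S^T\tilde Q^\perp y\|\le2\sqrt3\,\|\tilde Q^\perp Qw_1\|\le2\sqrt3\,\epsilon_1 .$$
Every unit vector in the range of $\hat V$ has the form $S^Tz$ with $\tilde Qz=z$ and $\|z\|\le\sqrt3/\theta$. Therefore
$$\|\tilde P\hat P^\perp e\|\le\frac{\sqrt3}\theta\,2\sigma\|\tilde QQ^\perp w_2\|\le2\sqrt3\,\epsilon_2 .$$
Since $\hat P-\tilde P=\tilde P^\perp\hat P-\tilde P\hat P^\perp$, identity (2) yields
$$\chi(x_{\rm Qi},x_\theta)\le\epsilon_0+2\sqrt3(\epsilon_1+\epsilon_2).$$

For the second claim, use $Se=Ry+2\sigma Q^\perp w_2$ and $\hat V\bar\Sigma^{-1}\bar U^T\tilde R=S^T\tilde Q$. They give
$$\hat V\hat V^Te-\hat Pe=-S^T\tilde Q^\perp y+\hat V\bar\Sigma^{-1}\bar U^T\big[(R-\tilde R)y+2\sigma Q^\perp w_2\big].$$
By (11) this vector has norm at most $2\sqrt3(\epsilon_1+\epsilon_2)+\sqrt3\,\epsilon_3$. Because $1+5\sqrt3<10$, both parts of (9) hold whenever (10) holds and all four errors are at most $\epsilon/10$.

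*Step 3: probabilities.* Apply Lemma 6 to the pair $(C,S)$ and, conditionally on $S$, to the pair $(S^T,W^T)$. By Lemmas 1 and 3, we may take $\delta=\sigma\sqrt{\rho/p}$ in both cases. The threshold is independent of the samples and uniform on an interval of length $\gamma\sigma$. Hence
$$\Pr(\epsilon_l>\epsilon/10)\le\frac{1600}{\gamma\epsilon}\sqrt{\frac{\rho\nu}p}\qquad(l=0,1,2).$$
Given $S$ and $\theta$, Lemma 1 with $M=S^T$ and $z=S^Ty=\hat Pe$ gives $\mathbb E\epsilon_3^2\le\rho/p$. So $\Pr(\epsilon_3>\epsilon/10)\le100\rho/(p\epsilon^2)$. For large $c_0$ the four probabilities add up to at most $\beta/2$. ∎

The cost of the algorithm is as follows.

- Steps 2 and 3, including the formation of $W$, take $O(pp'\log mn)$ operations.
- Step 4 takes $O(p^2p')$ operations. It retains at most $\rho$ singular values, because $\|W\|_F=\|C\|_F$.
- Step 5 takes $O(np(\rho+\log mn))$ operations.

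**Remark 3.** The second part of (9) lets us avoid the term that is linear in $n$. Write $S=[S_A,S_b]$, and set
$$z=\bar U\bar\Sigma^{-2}\bar U^TS_b,\qquad\tilde x=\frac{S_A^Tz}{1-S_b^Tz}.$$
Any entry of $\tilde x$ then costs $O(p\log mn)$ operations. Let $\tilde q=e-S^Tz=e-\hat V\hat V^Te$, so that $\|\tilde q-q(x_\theta)\|\le\epsilon$. We have $\tilde x-x_\theta=-[I,x_\theta]\tilde q/(e^T\tilde q)$ and $[I,x_\theta]q(x_\theta)=0$. With $\tau=(1+\|x_\theta\|^2)^{-1/2}$ and $\epsilon<\tau^2$, it follows that $\|\tilde x-x_\theta\|\le\epsilon/(\tau(\tau^2-\epsilon))$.

### 4.2. Lower bound

**Theorem 4.** *There are absolute constants $c_1,\nu_0>0$ with the following property. Let $\gamma\in(0,1]$ and $\nu=\min\{\rho,\epsilon^{-2}\}\ge\nu_0$, and put*
$$T_*=c_1\frac{\rho\nu}{\gamma^2\epsilon^2}.$$
*There are $m,n,\sigma$ and a random matrix $C\in\{\pm1\}^{m\times(n+1)}$ with $\|C\|_F^2\le\rho\sigma^2$ for which the following holds. Let a randomized adaptive algorithm inspect at most $T$ rows and return $\hat x$.*

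*(a) If $T\le T_*$, then for every fixed $\theta\in[\sigma,(1+\gamma)\sigma]$, which the algorithm may know,*
$$\Pr\big(\chi(\hat x,x_\theta)\le\epsilon\big)\le0.6 .$$

*(b) If $T\le T_*/\ln\nu$, then*
$$\Pr\big(\chi(\hat x,x_\theta)\le\epsilon\text{ for some }\theta\in[\sigma,(1+\gamma)\sigma]\big)\le0.6 .$$

*Proof.* We build many overlapping clusters of three singular values. Every threshold cuts through at least $\ell$ clusters, and the solution reveals one hidden sign for each cluster that is cut.

*Step 1: the construction.* Let $k$ be the largest power of two not exceeding $\rho/192$, and let $n+1=3k$. Put
$$\ell=\lceil1024k\epsilon^2\rceil,\qquad\omega=\sqrt{1024k\epsilon^2/\ell}\le1,\qquad\eta=\sqrt{1-\omega^2},\qquad g=16\gamma\ell/k .$$
Then
$$1/\nu\le\ell/k\le1408/\nu.\tag{12}$$
For large $\nu_0$ we therefore have $k\ge4$, $\ell\le k/2$ and $g\le1/4$.

Let $\mu_1,\dots,\mu_k$ be proportional to $(1+\gamma)^{8a/k}$, $a=1,\dots,k$, with average 1. Then $\mu_a\le256$ and $\mu_{k/4}\ge1/64$. Let $h_1,\dots,h_k\in\{\pm1\}^k$ be the rows of a Hadamard matrix, with signs chosen so that each has last entry 1.

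Draw independent uniform signs $\zeta_1,\dots,\zeta_k$. Given these signs, draw the $m$ rows of $C$ independently as follows. Choose a type $a$ with probability $\mu_a/k$. Then choose $\xi=(\xi_1,\xi_2,1)^T\in\{\pm1\}^3$ with probability
$$\tfrac14(1+g\eta\xi_1+g\omega\zeta_a\xi_2),$$
and use the row $(h_a\otimes\xi)^T$.

Put $\sigma^2=m\mu_{k/4}$. Then $\|C\|_F^2=3km\le\rho\sigma^2$. As $\theta$ runs through the window, $t=\theta^2/m$ runs through $[\mu_{k/4},\mu_{k/2}]$.

*Step 2: the exact solutions.* We have
$$\frac1mC^TC=\sum_a\frac{h_ah_a^T}k\otimes B_a,\qquad B_a=\frac km\sum_{\text{rows of type }a}\xi\xi^T .$$
For $y\in\mathbb R^{3k}$ put $y^{(a)}=(h_a^T\otimes I_3)y$. Then $\sum_a\|y^{(a)}\|^2=k\|y\|^2$, and
$$(P_\theta(C)e)^{(a)}=\mathbf 1_{(t,\infty)}(B_a)\,(0,0,1)^T .$$
As $m\to\infty$, the law of large numbers gives
$$B_a\to\mu_a\begin{bmatrix}1&0&g\eta\\0&1&g\omega\zeta_a\\ g\eta&g\omega\zeta_a&1\end{bmatrix}.$$
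The limit has the simple eigenvalues $\mu_a(1+g)$, $\mu_a$ and $\mu_a(1-g)$. Its extreme eigenvectors are $(\eta,\omega\zeta_a,\pm1)^T/\sqrt2$. The projection of $(0,0,1)^T$ onto its top $j$ eigenvectors is therefore
$$0\quad(j=0),\qquad\tfrac12(\eta,\omega\zeta_a,1)^T\quad(j=1,2),\qquad(0,0,1)^T\quad(j=3).\tag{13}$$

Fix $m\ge T_*$ so large that the following event $\mathcal G$ has probability at least $0.99$. For every $a$, the eigenvalues of $B_a$ are within $\mu_ag/4$ of their limits, and the four projections are within $\omega/100$ of (13).

Say that $\theta$ *splits* block $a$ if exactly one or two eigenvalues of $B_a$ exceed $t$. Let $\mathcal A_\theta$ consist of the $\ell$ smallest indices with $\mu_a\ge t$. For these indices,
$$\mu_a\ge t\ge\mu_a(1+\gamma)^{-8\ell/k}\ge\mu_a(1-g/2).$$
So on $\mathcal G$ every block in $\mathcal A_\theta$ is split.

*Step 3: an accurate output reveals signs.* From the output form $\hat y=e-q(\hat x)$. Let $\hat\zeta_a\in\{\pm1\}$ be the sign of the second entry of $\hat y^{(a)}$, with ties broken arbitrarily. Let $\hat{\mathcal A}$ be the set of $a$ for which the third entry lies in $(1/4,3/4)$.

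Suppose that $\mathcal G$ holds and that $\chi(\hat x,x_\theta)\le\epsilon$ for a threshold in the window. By Lemma 2, $\|\hat y-P_\theta(C)e\|\le\epsilon$. Hence at most $64k\epsilon^2/\omega^2=\ell/16$ blocks satisfy
$$\|\hat y^{(a)}-(P_\theta(C)e)^{(a)}\|\ge\omega/8 .$$
For every other block, $\hat y^{(a)}$ is at distance less than $\omega/4$ from the relevant vector in (13). Such a block belongs to $\hat{\mathcal A}$ exactly when it is split, and in that case $\hat\zeta_a=\zeta_a$. In particular, $|\hat{\mathcal A}|\ge15\ell/16$.

Take $\mathcal A=\mathcal A_\theta$ in part (a) and $\mathcal A=\hat{\mathcal A}$ in part (b). Define
$$Z=\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\zeta_a\hat\zeta_a\quad\text{if }|\mathcal A|\ge\ell/2,\qquad Z=0\quad\text{otherwise}.$$
Always $Z\ge-1$, and we have shown that success together with $\mathcal G$ forces $Z\ge13/15$. It suffices to prove
$$\mathbb EZ\le1/10,\tag{14}$$
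since the success probability is then at most $\frac{11}{10}\cdot\frac{15}{28}+0.01<0.6$.

*Step 4: few rows do not reveal the signs.* All entries of $C$ have modulus 1. The stored sums and the sampling distributions thus carry no information about $C$.

Reveal the whole of each inspected row, and add further rows if necessary to make exactly $T$. Given $\zeta$, these rows are independent draws from the distribution in Step 1, however their positions were chosen. The likelihood factors over the types. So the posterior mean of $\zeta_a$, given all that the algorithm has seen, is $\tanh(\Lambda_a/2)$, where
$$\Lambda_a=\sum_{\text{revealed rows}}\mathbf 1_{\{\text{type}=a\}}\ln\frac{1+g\eta\xi_1+g\omega\xi_2}{1+g\eta\xi_1-g\omega\xi_2}.$$

Since $g\le1/4$, each summand has modulus at most $3g\omega$. It is also odd in $\xi_2$. Given $\zeta$, its mean therefore has modulus at most $3g^2\omega^2\mu_a/k$, and its second moment is at most $9g^2\omega^2\mu_a/k$. Both are bounded by
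$$\lambda=\frac{2304\,g^2\omega^2}k=2304\cdot2^{18}\,\frac{\gamma^2\epsilon^2\ell}{k^2}\le c_2\frac{\gamma^2\epsilon^2}{\rho\nu}.$$
Here $c_2$ is an absolute constant, by (12) and $k>\rho/384$.

In part (a), a small $c_1$ ensures $T\lambda\le1/50$. Then $\mathbb E|\Lambda_a|\le T\lambda+\sqrt{T\lambda}\le1/5$. Thus $\mathbb E\zeta_a\hat\zeta_a\le\mathbb E|\Lambda_a|/2\le1/10$ for each $a$. The set $\mathcal A_\theta$ is not random, so (14) follows.

In part (b), we have $T\lambda\le c_1c_2/\ln\nu\le1/20$. The scalar Bernstein inequality, applied conditionally on $\zeta$, gives
$$\Pr(|\Lambda_a|>1/10)\le2\exp\Big(-\frac1{800T\lambda+80g}\Big)\le\frac1{40\nu}\le\frac\ell{40k}.$$
The middle inequality holds for small $c_1$ and large $\nu_0$, because $g=O(1/\nu)$ by (12). The set $\hat{\mathcal A}$ and the signs $\hat\zeta_a$ are determined by what the algorithm has seen. Taking posterior means gives
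$$\mathbb EZ\le\frac1{20}+\frac2\ell\sum_{a=1}^k\Pr(|\Lambda_a|>1/10)\le\frac1{10}.\qquad∎$$

**Corollary 1.** *Let $\nu\ge\nu_0$, $\gamma\in(0,1]$ and $\beta\in(0,1/3]$, and let $\theta$ be uniform in $[\sigma,(1+\gamma)\sigma]$. Consider algorithms that are given $\theta$ and, for every $C$ with $\|C\|_F^2\le\rho\sigma^2$, approximate $x_\theta$ to chordal error $\epsilon$ with probability at least $1-\beta$ over $\theta$ and their own randomness. The least worst-case number of inspected rows is*
$$\Theta\!\left(\frac{\rho\,\min\{\rho,\epsilon^{-2}\}}{\beta^2\gamma^2\epsilon^2}\right).$$

*Proof.* The upper bound is Theorem 3. For the lower bound apply Theorem 4(a) with $3\beta\gamma$ in place of $\gamma$. The threshold falls in the smaller window with probability $3\beta$. An algorithm using too few rows therefore fails with probability at least $0.4\cdot3\beta>\beta$. ∎

**Remark 4.** The hard problems are far from nongeneric. The number $\|P_\theta(C)e\|^2$ is the average of the third entries of the blocks $(P_\theta(C)e)^{(a)}$, all of which lie in $[0,1]$. On $\mathcal G$ these entries are at least $0.49$ for $a\ge k/2$ and at most $0.51$ for $a\le k/4$. Lemma 2 then gives $1/2\le\|x_\theta\|\le3$ throughout the window. For solutions of this size, a small chordal error and the usual relative error are comparable.

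## 5. Examples

The two examples below are analytic, and they prove the sharpness claims of Section 4.1. No numerical experiments are reported.

**Example 1** (sharpness of (7)). Let $(\alpha_j)$ be any unit vector, let $\epsilon\le1/4$, and let $\delta>0$. Make each index with $|\alpha_j|>2\epsilon$ a group by itself. Gather the other indices greedily into groups of Euclidean norm in $(2\epsilon,2\sqrt2\epsilon]$, leaving a remainder of norm at most $2\epsilon$. Let $a_l>2\epsilon$ be the norms of the groups. There is at least one group, so
$$\sum_j\min\{|\alpha_j|/\epsilon,\ \alpha_j^2/\epsilon^2\}\le2\sqrt2\sum_la_l/\epsilon+4\le5\sum_la_l/\epsilon .$$

Choose an orthonormal basis consisting of vectors $v_j$ with $v_j^Te=\alpha_j$ and one further vector $z_l\perp e$ for each group. Let $y_l=a_l^{-1}\sum_{j\in\text{group }l}\alpha_jv_j$, and put $d_l=\delta a_l/(2\epsilon)$.

Let $C$ be symmetric, with eigenvalue $L_l$ on the $v_j$ of group $l$ and eigenvalue $L_l-d_l$ on $z_l$. Choose the intervals $(L_l-d_l,L_l)$ disjoint, and make all eigenvalues, including those on the remainder, larger than $\delta$. Set
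$$E=\delta\sum_l(y_lz_l^T+z_ly_l^T),\qquad\|E\|=\delta .$$

In the plane of $y_l$ and $z_l$, the perturbation pushes the two eigenvalues apart. It rotates the eigenvectors by the angle $\varphi_l=\frac12\arctan(4\epsilon/a_l)$. By concavity and the value at $u=2$, we have $\sin(\frac12\arctan u)>u/4$ for $0<u\le2$. Hence, for every $\theta\in(L_l-d_l,L_l)$,
$$\chi(x_\theta,\hat x_\theta)\ge a_l\sin\varphi_l>\epsilon .$$
The exceptional set has measure at least $\sum_ld_l$, which is at least $1/200$ of the right side of (7).

**Example 2** (sharpness of Theorem 2). On $L^2(\mathbb R)$ let $G=-\mathrm i\,d/dx$ and $\hat G=G+V$, where $V$ is multiplication by the indicator function of $[-\pi,\pi]$. Then $\|V\|=1$, and
$$\exp(\mathrm isG)y(x)=y(x+s),\qquad\exp(\mathrm is\hat G)y(x)=\exp\Big(\mathrm i\int_x^{x+s}V\Big)y(x+s).$$
Let $y$ be a normalized Gaussian centered at 0. As its width tends to zero,
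$$\|(\exp(\mathrm isG)-\exp(\mathrm is\hat G))y\|\to2\sin\big(\tfrac12\min\{|s|,\pi\}\big)$$
for every $s$. By Fatou's lemma, the right side of (8) comes arbitrarily close to $\mathfrak g$.

Fix such a Gaussian. Compress $G$ and $\hat G$ to the span of the first $N$ Hermite functions, scaled so that the first is $y$. The union of these spans is a core for both operators, and the compressions converge to the operators on it. Their unitary groups therefore converge strongly [16, Theorems VIII.25(a) and VIII.21]. A second use of Fatou's lemma gives Hermitian matrices at distance at most 1 for which (8) is arbitrarily close to $\mathfrak g$.

Regard these as real symmetric matrices on $\mathbb R^{2N}$. Add the same large multiple of the identity to both, and rotate $y$ to $e$. None of these operations changes (8) or the distance between the matrices. The results are positive definite, so they have the form $C^TC$ and $\hat C^T\hat C$. Thus $\mathfrak g$ is the best constant.

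## 6. Conclusions

Without any singular value gap, the TTLS solution is stable outside a small set of thresholds. The worst-case size of that set is governed by the last row of the right singular matrix. With a random cutoff, QiTTLS converges for every input and inspects an optimal number of equations, up to an absolute constant.

The optimality proved here concerns the number of rows. We do not claim that the running time is optimal, and the constants in Theorems 3 and 4 have not been optimized. We also do not know whether the factor $\ln\nu$ in Theorem 4(b) can be removed.
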